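# Exact Winner Determination for Equal Shares with Bounded Overspending Is Equivalent to PosSLP, with Consequences for Candidate Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study candidate control in participatory budgeting under the Method of Equal Shares and two ways of making it spend more of the budget: raising the voters' shares step by step (Add1), and allowing bounded overspending (BOS).

Our main result is that BOS, although it performs only polynomially many arithmetic operations, can determine the sign of an arbitrary arithmetic circuit. Deciding exactly whether BOS funds a given project is polynomial-time Turing equivalent to PosSLP, a problem not known to be in NP. All four variants of candidate control are complete for $\mathsf{NP}^{\mathrm{PosSLP}}$. Both results hold for approval ballots with unit costs and for every tie-breaking. In contrast, control under Equal Shares, with or without Add1, is fixed-parameter tractable in the number of voters plus the number of distinct costs, provided that the tie-breaking order lists identical projects consecutively.

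## 1 Introduction

Candidate control asks whether adding or deleting a few candidates can make a given candidate win or lose [2]. In participatory budgeting (PB), where the candidates are projects with costs, the question also helps to explain outcomes. Faliszewski *et al.* [9] measure how close a losing project came to being funded by the number of rivals that must be deleted for it to win.

Schierreich and Sornat [19] studied algorithms for this measure under two greedy rules. They observed that control by $r$ projects is in XP for every rule computable in polynomial time. For greedy rules with suitable tie-breaking, they gave a fixed-parameter algorithm for the number of voters $n$ plus the number of distinct costs $c$, based on integer linear programming. They asked which of their results carry over to other rules, in particular to the Method of Equal Shares [17, 18].

Equal Shares often leaves much of the budget unspent. In practice it is therefore rerun with gradually increasing shares, a procedure known as Add1 [13]. *Equal Shares with Bounded Overspending* (BOS), due to Papasotiropoulos *et al.* [16], is a recent alternative that needs a single run. It lets voters buy a project that they can only partly afford.

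A run of BOS takes polynomially many arithmetic operations, so it is natural to count it among the polynomial-time rules. We show that this cannot be taken for granted. The obstacle is PosSLP [1], the problem of deciding whether an integer given by an arithmetic circuit is positive.

| | Equal Shares | BOS |
|---|---|---|
| Winner determination | P [17] | equivalent to PosSLP (Thm. 1) |
| Candidate control | NP-complete [9] | $\mathsf{NP}^{\mathrm{PosSLP}}$-complete (Thm. 2) |
| Control, parameter $n+c$ † | FPT, also with Add1 (Cor. 1) | open |
| Control, fixed $n+c$, multiplicities in binary † | P, also with Add1 (Cor. 1) | NP-hard for addition (Thm. 5) |

*Table 1. Summary of results. Rows marked † assume that identical projects are consecutive in the tie-breaking order. Theorem 5 is for cost satisfaction.*

### 1.1 Our Contribution

We determine the complexity of BOS with approval ballots. Winner determination is polynomial-time Turing equivalent to PosSLP, even with unit costs (Theorem 1). Hence BOS can be computed exactly in polynomial time if and only if PosSLP is in P. Such an algorithm would also solve the long-standing Sum of Square Roots problem [1]. Under a constructive version of the radical conjecture, it would imply $\mathsf{NP}\subseteq\mathsf{BPP}$ [5].

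Constructive and destructive control, by adding or by deleting projects, are all $\mathsf{NP}^{\mathrm{PosSLP}}$-complete (Theorem 2). So they belong to NP only if PosSLP does. We also prove unconditionally that the number of digits in the voters' balances can grow exponentially with the number of rounds in which overspending occurs, and that it grows no faster (Theorem 3).

The cause is that a BOS payment can be a *ratio* of earlier balances, whereas payments under Equal Shares are piecewise linear. We use this linearity to answer the question of Schierreich and Sornat for Equal Shares and the parameter $n+c$. Under the tie-breaking assumption of Table 1, control is fixed-parameter tractable, even with Add1 and a final greedy phase (Theorem 4 and Corollary 1). A single integer program does not suffice here, since Add1 stops at the *first* suitable share and this introduces a universal quantifier. For fixed $n+c$, our algorithm runs in polynomial time even if the numbers of identical projects are written in binary. Under BOS, control by adding projects is NP-hard in that setting (Theorem 5).

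Our hardness results concern the exact rule and use artificial elections. They do not say how much precision real elections need.

### 1.2 Related Work

Boehmer *et al.* [4] and Faliszewski *et al.* [9] introduced performance measures for PB based on bribery and control. The latter proved that control under Equal Shares is NP-complete even with unit costs. Fitzsimmons *et al.* [10] showed that computing Equal Shares is P-hard. Kraiczy *et al.* [13] studied how to speed up budget increases and raised the concern that sequential payments might produce very long numbers. We know of no earlier lower bound on the bit complexity of BOS, and of no parameterized algorithm for control under Add1.

Two ideas in our reduction come from the study of exact numerical problems. Circuits whose levels share a common scale factor were used by Etessami and Yannakakis [8]. Replacing exact operations by approximate ones on doubly exponentially small numbers appears in work of Tarasov and Vyalyi [20] and of Miltzow and Schmiermann [15]. Our part is to realize such operations through the payments of BOS.

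Our algorithm combines theorems of Frank and Tardos [11] and of Barvinok and Woods [3] with an elimination step in the style of Cooper [6]. Crampton *et al.* [7] obtained fixed-parameter algorithms from quantified integer programs with small numbers, and Koutecký and Talmon [12] applied Presburger arithmetic to elections. In our setting the costs and the budget are arbitrary binary numbers.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$.

**Participatory Budgeting.** An election $E=(P,\mathrm{cost},V,B)$ has $m$ projects, $n$ voters with approval ballots, positive integer costs, and an integer budget $B$. The supporters of a project $p$ form the set $A(p)$, which we assume to be nonempty, and $\mathrm{score}(p)=|A(p)|$. A set of projects is *feasible* if it costs at most $B$. A feasible set is *exhaustive* if no further project fits. A supporter's satisfaction from $p$ is either $\mathrm{sat}(p)=\mathrm{cost}(p)$ (*cost satisfaction*) or $\mathrm{sat}(p)=1$. With unit costs the two coincide. Ties between projects are broken by a given order.

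Each voter $i$ holds a *balance* $b_i$, initially $B/n$. For $\lambda>0$ let
$$S_p(\lambda)=\sum_{i\in A(p)}\min(b_i,\lambda).$$

*Equal Shares* calls $p$ affordable if $S_p(\pi)=\mathrm{cost}(p)$ for some $\pi$, and we write $\pi_p$ for the least such $\pi$. While an unfunded project is affordable, the rule funds one that minimizes $\pi_p/\mathrm{sat}(p)$ and charges each supporter $\min(b_i,\pi_p)$.

Let $W_t$ be the outcome of Equal Shares when all balances start at $B/n+t$. *Add1* returns $W_t$ for the least integer $t\ge0$ such that $W_t$ is exhaustive or $W_{t+1}$ is infeasible. Such a $t$ exists, since a feasible $W_t$ with $t\ge B$ is exhaustive. Either rule may be followed by a *greedy phase*, which scans the remaining projects by non-increasing score and funds each one that fits.

**Definition 1 (BOS [16]).** A project $p$ is $(\alpha,\rho)$-*affordable*, for $\alpha\in(0,1]$ and $\rho>0$, if $\alpha\cdot\mathrm{cost}(p)=S_p(\alpha\rho\,\mathrm{sat}(p))$. In each round, BOS considers the unfunded projects that fit in the remaining budget and have a supporter with a positive balance. It stops if there are none. Otherwise it funds a project that is $(\alpha,\rho)$-affordable with the smallest ratio $\rho/\alpha$, and charges each supporter $\min(b_i,\rho\,\mathrm{sat}(p))$.

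Ties between pairs $(\alpha,\rho)$ for the same project are broken in a fixed way, say toward larger $\alpha$. A round with $\alpha<1$ is an *overspending round*.

It is convenient to substitute $\lambda=\alpha\rho\,\mathrm{sat}(p)$. Under cost satisfaction, BOS then maximizes
$$\varphi_p(\lambda)=\frac{S_p(\lambda)^2}{\lambda\cdot\mathrm{cost}(p)}\qquad\text{subject to }S_p(\lambda)\le\mathrm{cost}(p),$$
and each supporter pays up to the *cap* $\lambda\cdot\mathrm{cost}(p)/S_p(\lambda)$. We call $\max_\lambda\varphi_p(\lambda)$ the *strength* of $p$. For $\mathrm{sat}\equiv1$, the objective is divided by $\mathrm{cost}(p)$ once more and the cap is the same.

> **Example 1.** Let $p$ cost $1$ and have eight supporters: one with balance $1/20$, six with $1/10$, and one with $1/4$. Equal Shares cannot fund $p$. At these three values of $\lambda$, the function $\varphi_p$ equals $3.2$, $5.625$, and $3.24$. So BOS uses $\lambda=1/10$, and the richest supporter pays $2/15$. If the poorest supporter had a slightly different balance $x$, this payment would be $1/(7+10x)$, which is not linear in $x$.

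**Control Problems.** For a rule $f$, the problem $f$-Winner asks whether $f$ funds a given project $p$. In $f$-CCDC we are also given an integer $r$ and ask whether deleting at most $r$ projects other than $p$ can make $p$ funded. In $f$-CCAC we may instead add at most $r$ projects from a given set $Q$ of spoilers. The destructive problems $f$-DCDC and $f$-DCAC ask that $p$ not be funded. All parameters count the spoilers too.

**Straight-Line Programs.** A *straight-line program* (SLP) starts from $0$, $1$, and possibly some inputs. In each step it adds, subtracts, or multiplies two earlier values. PosSLP asks whether the last value of an SLP without inputs is positive. It lies in the counting hierarchy [1] and is not known to be in NP.

**Parameterized Complexity.** A problem is in FPT for a parameter $k$ if it can be solved in time $g(k)\cdot|\mathcal I|^{O(1)}$ for a computable $g$. It is in XP if time $|\mathcal I|^{g(k)}$ suffices.

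## 3 Classical Complexity

We begin with three facts about a single round.

**Observation 1.** *Under cost satisfaction, the following hold.*

1. *Every maximizer of $\varphi_p$ is the balance of a supporter or equals $\pi_p$.*
2. *We have $\varphi_p(\lambda)\le\mathrm{score}(p)\cdot S_p(\lambda)/\mathrm{cost}(p)\le\mathrm{score}(p)$.*
3. *If every supporter holds at least $\mathrm{cost}(p)/\mathrm{score}(p)$, then the strength of $p$ is its score, and funding $p$ charges each supporter exactly that amount.*

*Proof.* Between consecutive balances, $S_p$ is affine with nonnegative coefficients. Hence $\varphi_p$ is strictly convex or strictly monotone there, which gives (1). Items (2) and (3) follow from $S_p(\lambda)\le\lambda\cdot\mathrm{score}(p)$. □

Item (1) holds for both kinds of satisfaction, so a run of BOS takes polynomially many arithmetic operations and comparisons. We can store each number as a pair of SLPs, for its numerator and denominator, and settle each comparison with PosSLP queries [1].

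**Observation 2.** *BOS-Winner is in $\mathsf P^{\mathrm{PosSLP}}$, and the four control problems for BOS are in $\mathsf{NP}^{\mathrm{PosSLP}}$.*

For the lower bounds we need a normal form. A *layered circuit* has wires on levels $0,\dots,D$. Level $0$ holds $0$, $1$, and the inputs. Every later level is a *difference level* or a *square level*. Each of its wires has two predecessors $a,b$ on the previous level and has value $a-b$ or $(a-b)^2$, respectively. One wire on level $D$ is the output. If the values on level $0$ are at most $X\ge1$ in absolute value, then by induction all values are at most $(4X)^{2^D}$ in absolute value.

**Lemma 1.** *Every SLP can be converted in polynomial time into a layered circuit that computes a fixed positive integer multiple of its output.*

*Proof.* Since $a+b=a-(0-b)$, we may assume that the SLP only subtracts and multiplies. We maintain wires holding $\gamma a$ for all values $a$ obtained so far, including $0$ and $1$, where $\gamma$ is a common positive integer. A subtraction takes one difference level, on which old values are copied as $a-0$. A multiplication takes three levels, using
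$$4ab=(a-(0-b))^2-(a-b)^2 .$$
On the same three levels we multiply every old value by the wire that holds $\gamma\cdot1$. The common factor becomes $4\gamma^2$. □

We can now prove the main theorem.

**Theorem 1.** *BOS-Winner is polynomial-time Turing equivalent to PosSLP. Moreover, PosSLP many-one reduces to BOS-Winner with unit costs, under every tie-breaking.*

*Proof.* By Observation 2, only the reduction is needed. For later use we describe it for an SLP $\Gamma$ with $k\ge0$ Boolean inputs $y_1,\dots,y_k$. The present theorem is the case $k=0$.

Replace $\Gamma$ by $2\Gamma-1$, so that its output is never zero. Apply Lemma 1 to obtain a layered circuit of depth $D_0\ge1$. Directly after level $0$, insert $T=2D_0+4$ square levels, each of which replaces every wire $a$ by $(a-0)^2$. They do not change any value. Let $D=T+D_0$, let $\omega$ be the largest number of wires on a level, and put
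$$F=10^4(D+\omega+k),\qquad \nu=\frac1{4F},\qquad s=\frac1{8F}.$$
For $\ell\in[D]$ put
$$F_\ell=F-10\ell,\qquad R_\ell=F_\ell+5,\qquad \mu_\ell=\frac1{F_\ell+1},\qquad h_\ell=\frac{1-2\nu}{R_\ell}.$$

All projects cost $1$, and the budget will make every voter start with $1/2$. To *pad* a project means to give it fresh supporters who approve nothing else.

*Endowments.* Let $e\in[0,1/2]$, and let $q$ be an even integer such that $qe$ is an integer. To give a voter the *endowment* $e$, we let her approve $(1/2-e)qF^2$ new *tax-projects*, each padded to score $qF^2$. Paying an equal share of all of them leaves her with exactly $e$. All endowments below admit $q=O(F^4)$, so the election has polynomial size.

*Ports.* Every wire has $4\omega$ disjoint pairs of voters, called its *ports*. The ports on level $0$ consist of fresh voters. The first voter of such a port has endowment $\nu$. The second has endowment $\nu$ on the wire $0$ and $\nu+s$ on all other wires. For each $j\in[k]$ there is a *switch-project* $\sigma_j$. It is approved by the second voters of the ports of $y_j$ and is padded to score $8F=1/s$.

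*Gates.* Let $a,b$ be wires on level $\ell-1$. A *gate* $g(a,b)$ on level $\ell$ is a project with $F_\ell+1$ fresh supporters, as follows.

| Role | Number | Endowment |
|---|---|---|
| pivots | $F_\ell-1-4\omega$ | $\mu_\ell+h_\ell$ |
| carrier | $1$ | $\mu_\ell/2+h_\ell$ |
| ballast | $1$ | $\mu_\ell/2$ |
| outputs | $4\omega$ | $\nu+1/F_\ell$ |

Each gate comes with two *relay-projects*, both padded to score $R_\ell+2$. The first is approved by a port of $a$ and by the carrier. The second is approved by a port of $b$ and by all pivots.

A wire with predecessors $a,b$ gets two gates. On a difference level both are of the form $g(a,b)$. On a square level they are $g(a,b)$ and $g(b,a)$. The ports of the wire are formed by pairing the outputs of its two gates. A level has at most $4\omega$ relays, so we can use every port at most once.

*The race.* There are two projects $p$ and $p'$, and a *referee* who approves only these two. Project $p$ is also approved by a port of the output wire and by $40$ *guards*, each with endowment $ks$. Project $p'$ is also approved by one voter with endowment $2\nu+40ks$. The guards matter only for Theorem 2.

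*Fillers.* Suppose that we have created $m_0$ projects and $n_0$ voters so far. Add $n_0+2m_0+2k$ *filler-projects*, each approved by a single fresh voter, and set $B=n_0+m_0+k$. Then $B/n=1/2$. Every unfunded filler has strength $1/2$. As $B>m_0$, the budget cannot run out before a filler is funded.

This completes the construction. Fix $y\in\{0,1\}^k$ and remove the switches $\sigma_j$ with $y_j=1$.

Every voter can pay an equal share of all her tax-projects and switches. These projects have score at least $8F$, and all others have score below $F$. By Observation 1, BOS funds them first, with equal shares.

We say that a wire *carries the signal* $z$ if $|z|\le s$, each of its ports holds $2\nu+z$ in total, and each voter in these ports holds between $\nu-s$ and $\nu+s$. After the first phase, a wire on level $0$ with value $a$ carries $sa$.

**Claim 1.** *BOS next funds the relays of level $1$, the gates of level $1$, the relays of level $2$, and so on. Suppose that the predecessors of a wire on level $\ell$ carry $z_a$ and $z_b$. Once its gates are funded, the wire carries a signal that depends only on $\ell$, $z_a$, and $z_b$, and has the form*
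$$z=\kappa_\ell\,(z_a-z_b)^{e_\ell}(1+\xi),\qquad|\xi|\le3\max(|z_a|,|z_b|).\tag{1}$$
*Here $e_\ell=1$ on difference levels, $e_\ell=2$ on square levels, and $\kappa_\ell\in(0,1/8]$ depends only on $\ell$.*

*Proof.* We use induction on $\ell$ and drop the index from $R_\ell$, $\mu_\ell$, and $h_\ell$.

Consider a relay whose port carries $z$, and let $\lambda^*=(1-2\nu-z)/R=h-z/R$. The two voters of the port hold at most $3/(8F)<\lambda^*$ each. The other $R$ supporters hold at least $\lambda^*$ each. So $S(\lambda^*)=1$ and $\varphi(\lambda^*)=1/\lambda^*>R$. For $\lambda\le3/(8F)$ we have $\varphi(\lambda)\le(R+2)^2\lambda<R$. By Observation 1(1), $\lambda^*$ is the unique maximizer.

Thus every relay of level $\ell$ has strength above $F_\ell+5$. This exceeds the score, and hence the strength, of every unfunded project other than these relays. Their sets of supporters are disjoint, so all of them are funded next.

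Now consider a gate $g(a,b)$, and let $u=z_a/(R\mu)$ and $v=z_b/(R\mu)$. Since $R\mu>1$, we have $|u|\le|z_a|$ and $|v|\le|z_b|$. After paying for their relays, the carrier holds $\mu(1/2+u)$ and each pivot holds $\lambda_0=\mu(1+v)$. The outputs hold more than $\lambda_0$. Let $\theta=v+(u-v)/F_\ell$, which is a convex combination of $u$ and $v$. Then
$$S(\lambda_0)=(F_\ell-1)\mu(1+v)+\mu(1+u)=\mu F_\ell(1+\theta)\in(1/2,1)$$
and
$$\varphi(\lambda_0)=\mu F_\ell^2\,\frac{(1+\theta)^2}{1+v}\ge(F_\ell-1)(1-3s)>F_\ell-2 .$$

We check that $\lambda_0$ is the unique maximizer. The only smaller balances are those of the carrier and the ballast. They are at most $0.6\mu$, and for $\lambda\le0.6\mu$ we have $\varphi(\lambda)\le0.6(F_\ell+1)<F_\ell-2$. For $\lambda>\lambda_0$, only the outputs contribute to the slope of $S$, and together they hold at most $8\omega/F<10^{-3}$. Hence $2\lambda S'(\lambda)<S(\lambda)$, so $\varphi$ is strictly decreasing there.

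All unfunded projects other than the gates of level $\ell$ have score at most $F_\ell-3$. These gates have disjoint sets of supporters, so all of them are funded next. The cap of $g(a,b)$ is $\lambda_0/S(\lambda_0)=(1+v)/(F_\ell(1+\theta))$. Each output is therefore left with
$$\nu+\frac1{F_\ell}-\frac{1+v}{F_\ell(1+\theta)}=\nu+\frac{u-v}{F_\ell^2(1+\theta)},$$
which is within $s/2$ of $\nu$.

On a difference level, the new signal is $2(u-v)/(F_\ell^2(1+\theta))$. On a square level, let $\theta'=u+(v-u)/F_\ell$. The linear terms of the two gates cancel, and the new signal is
$$\frac{u-v}{F_\ell^2}\left(\frac1{1+\theta}-\frac1{1+\theta'}\right)=\frac{(1-2/F_\ell)(u-v)^2}{F_\ell^2(1+\theta)(1+\theta')}.$$
Both expressions have the form (1), because $|\theta|,|\theta'|\le\max(|z_a|,|z_b|)\le s$. □

The factor $1+\xi$ is harmless if the signals are small enough.

**Claim 2.** *Suppose that on some level every wire carries exactly $\varepsilon>0$ times its value, and that $D_0$ further levels follow. Suppose also that all values are integers of absolute value at most $M\ge4$, and that $\varepsilon<M^{-7D_0}$. If the output value is nonzero, then the output signal has the same sign.*

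*Proof.* Let $\varepsilon_0=\varepsilon$. If the $j$-th further level is level $\ell$, let $\varepsilon_j=\kappa_\ell\varepsilon_{j-1}^{e_\ell}$. Then $0<\varepsilon_j\le\varepsilon$. We show by induction that on this level a wire with value $a$ carries $\varepsilon_j\tilde a$, where $|\tilde a-a|\le\delta_j:=\varepsilon M^{7j}<1$.

Consider a wire whose predecessors have values $a$ and $b$. We have $|\tilde a|,|\tilde b|\le2M$, so $|\xi|\le6M\varepsilon$ in (1). For $e\in\{1,2\}$ it follows that
$$\bigl|(\tilde a-\tilde b)^e(1+\xi)-(a-b)^e\bigr|\le12M\delta_{j-1}+16M^2\cdot6M\varepsilon\le108M^3\delta_{j-1}\le\delta_j .$$
Finally, an error smaller than $1$ cannot change the sign of a nonzero integer. □

On the $T$ inserted levels, Claim 1 shows that wires with value $0$ carry exactly $0$. Wires with value $1$ carry a common positive signal, which on each level is at most the square of the previous one. So on level $T$ every wire carries $\varepsilon$ times its value, where $0<\varepsilon\le2^{-2^T}$. For $M=4^{2^{D_0}}$ we have $M^{7D_0}=2^{14D_02^{D_0}}<2^{2^T}$. By Claim 2, the output signal $z$ is positive if $\Gamma(y)>0$ and negative otherwise.

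It remains to read off this sign. Let $Y(p)$ and $Y(p')$ be the total balances of the supporters of $p$ and $p'$ other than the referee.

**Claim 3.** *Suppose that from some round on, in which no filler and neither of $p,p'$ has yet been funded, we have $Y(p),Y(p')\le10^{-3}$. Suppose also that $Y(p')>0$ until one of $p,p'$ is funded. Then BOS funds exactly one of them, and this project has the largest $Y$ in the round in which it is funded.*

*Proof.* Both projects have score at most $43$. For $\lambda\le10^{-3}$, Observation 1(2) gives $\varphi(\lambda)\le43\cdot2\cdot10^{-3}<1/2$. So while the referee holds $1/2$, the maximizer for either project is $\lambda=1/2$, and its strength is $2(1/2+Y)^2$. For $p'$ this exceeds $1/2$. Hence one of the two is funded before any filler, and it has the largest $Y$.

Its cap is $1/(1+2Y)>1/2$, so the referee pays everything. The other project then has strength at most $43\cdot10^{-3}<1/2$. There are at least $B$ fillers, so one of them remains available until the budget is exhausted. The other project is therefore never funded. □

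After the last gate is funded, we have $Y(p')=2\nu+40ks$ and $Y(p)=Y(p')+z$, and both are below $10^{-3}$. By Claim 3,
$$p\text{ is funded}\iff p'\text{ is not funded}\iff\Gamma(y)>0.\tag{2}$$
No step depended on tie-breaking. □

To pass from winner determination to control, we need to merge many oracle queries into one. The tool is the classical scaled Newton iteration for the sign function.

**Lemma 2.** *For every language $L\in\mathsf{NP}^{\mathrm{PosSLP}}$, there is a polynomial-time map from strings $x$ to SLPs $\Gamma$ with Boolean inputs such that $x\in L$ if and only if $\Gamma(y)>0$ for some $y$.*

*Proof.* Let $y$ encode the nondeterministic choices of a machine for $L$, its queries, and the claimed answers. We may assume that the number and the length of the queries depend only on $|x|$. A Boolean circuit checks that $y$ is well formed and describes an accepting computation, given the claimed answers. Arithmetizing it gives an SLP with output $1$ if the check succeeds and $-1$ otherwise.

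We encode each query by bits that select the operation and the operands of each step. An SLP with these bits as inputs computes the value $U$ of the query, since a selection is a sum of candidates multiplied by their bits. If the claimed answer is $\eta\in\{0,1\}$, then $(2\eta-1)(2U-1)$ is nonzero, and it is positive exactly when $\eta$ is correct.

We thus have an SLP of some length $g$ that computes nonzero integers $z_1,\dots,z_t$, each of absolute value at most $2^{2^g}$. We need to test whether all of them are positive. For $M\ge1$, the map
$$z\mapsto\frac{z+M^2/z}{2M}$$
preserves signs and sends absolute values in $[1,M^2]$ into $[1,M]$. Apply it to every $z_i$ with $M=2^{2^j}$, for $j=g-1,\dots,0$. These constants are obtained by repeated squaring. Afterwards $1\le|z_i|\le2$.

With $M=1$, the map at least halves $|z|-1$. So $t$ further applications give $1\le|z_i|\le1+1/t$. Now $\sum_iz_i-t+1/2$ is positive if and only if all $z_i$ are positive. To remove the divisions, keep numerators and denominators separately and output the product of the final two. □

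**Theorem 2.** *BOS-CCDC, BOS-DCDC, BOS-CCAC, and BOS-DCAC are $\mathsf{NP}^{\mathrm{PosSLP}}$-complete under polynomial-time many-one reductions, even with unit costs and under every tie-breaking.*

*Proof.* Membership is Observation 2. For hardness, take $\Gamma$ from Lemma 2, with $k\ge1$ inputs, and build the election from the proof of Theorem 1. Set $r=k$. The distinguished project is $p$ for the constructive goal and $p'$ for the destructive goal.

For control by adding projects, let the switches be the spoilers. Their subsets correspond to the vectors $y$, and (2) completes the proof.

For control by deleting projects, we must prevent the deletion of anything other than switches. We make three changes before adding the fillers.

- We create $k$ more switches, so that there are $2k$. The new ones are not attached to any wire.
- The guards get the endowment $2ks$ and approve all switches. Every switch is padded to score $8F$ as before.
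- Whichever of $p,p'$ is not the distinguished project is replaced by $k+1$ copies with the same supporters.

After at most $k$ deletions, there remain at least $B$ fillers and a copy of each of $p$ and $p'$. The proof of Claim 3 then applies unchanged and shows that exactly one of all these copies is funded.

Suppose that exactly $k$ switches are deleted. Then nothing else is deleted, and each guard is left with $ks$. So (2) holds for the vector $y$ defined by $\sigma_1,\dots,\sigma_k$. The new switches allow every $y$ to arise in this way.

Suppose instead that fewer than $k$ switches are deleted. The remaining tax-projects and switches are still funded first, with equal shares. Deleted tax-projects leave the voters with at most $k/F^2<1/F$ of extra money in total. At least $k+1$ switches are funded, and balances never increase. Whatever happens at the gates, from then on we have
$$Y(p)\le40(k-1)s+2\nu+\frac2{F_D}+\frac1F<40ks+2\nu\le Y(p')\le10^{-3}$$
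until the race is decided. The strict inequality uses $40s=5/F$. By Claim 3, a copy of $p'$ is funded and no copy of $p$ is, so the control attempt fails for either goal.

Hence control succeeds if and only if $\Gamma(y)>0$ for some $y$. □

## 4 Parameterized Complexity

We first show that the length of the numbers in BOS is governed by the number $\tau$ of overspending rounds. This result needs no complexity assumption.

**Theorem 3.** *After $\tau$ overspending rounds, all balances have $O(2^\tau m\log(2nB))$ bits. Always $\tau\le\min(n,m)$, so BOS-Winner is in FPT for each of $\tau$, $n$, and $m$. Conversely, for every $T$ there is a unit-cost election of size $T^{O(1)}$ in which some balance has $\Omega(2^T)$ bits after $4T$ overspending rounds.*

*Proof.* Let $\Delta$ be a common denominator of the balances, initially $n$. In a round without overspending, some supporters pay all they have and the others split the remainder equally. This multiplies $\Delta$ by at most $n$.

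In an overspending round, $\lambda$ is a balance by Observation 1(1). The cap is $\mathrm{cost}(p)\cdot(\Delta\lambda)/(\Delta S_p(\lambda))$, a fraction whose denominator is an integer below $\Delta B$. So $\log(\Delta B)$ at most doubles. This proves the upper bound. In such a round the cap exceeds $\lambda$, so some positive balance drops to zero. Hence $\tau\le n$, and clearly $\tau\le m$.

For the lower bound, apply the construction of Theorem 1 to the circuit that has only the wires $0$ and $1$ and $T$ square levels. Up to the last gate, the only overspending rounds are those of the $4T$ gates. After them, a port holds $2\nu+\varepsilon$ with $0<\varepsilon\le2^{-2^T}$. As $\nu$ has $O(\log T)$ bits, one of the two balances in this port has $\Omega(2^T)$ bits. □

We now turn to Equal Shares. Two projects are *identical* if they have the same cost and the same supporters. Cut the tie-breaking order into maximal intervals of identical projects, and call these intervals *classes*. Let $d$ be their number. We use the following two results.

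**Proposition 1 (Frank and Tardos [11]).** *Given $w\in\mathbb Q^a$ and $N\in\mathbb N$, one can find in polynomial time a vector $\bar w\in\mathbb Z^a$ with $\|\bar w\|_\infty\le2^{4a^3}N^{a(a+2)}$ such that $w\cdot x$ and $\bar w\cdot x$ have the same sign for all $x\in\mathbb Z^a$ with $\|x\|_1<N$.*

**Proposition 2 (Barvinok and Woods [3]).** *Given $h$ rational polytopes in $\mathbb R^{2a}$ of total encoding length $L$, consider the projections of their integer points to the first $a$ coordinates. The size of the union of these projections can be computed in time $L^{g(a,h)}$, for a computable $g$.*

**Theorem 4.** *Let $f$ be Equal Shares, with either kind of satisfaction, with or without Add1, and with or without a greedy phase. Then $f$-CCDC, $f$-DCDC, $f$-CCAC, and $f$-DCAC are in FPT for the parameter $d$. For fixed $d$, they are in P even if the numbers of projects and spoilers in each class are given in binary.*

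*Proof.* Split the class of $p$ so that $p$ forms a class of its own. This raises $d$ by at most two. Whether $p$ is funded then depends only on the vector $x\in\{0,\dots,m\}^d$ that counts the projects present in each class. The vectors that the controller can reach are described by bounds on each $x_j$ and one bound on their sum.

Voters with equal ballots always have equal balances, so we merge them into at most $2^d$ *groups*. Below, *bounded* means bounded by a computable function of $d$. A *formula* is a Boolean combination of a bounded number of linear inequalities in a bounded number of integer variables.

*Step 1: describing a run.* Consider the run that computes $W_t$. Call a purchase *critical* if it reduces some positive balance to zero, and *regular* otherwise. There are at most $2^d$ critical purchases. In a regular purchase, the supporters with positive balances split the cost equally.

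Give each project $q$ the key $(\pi_q/\mathrm{sat}(q),\text{ position of }q\text{ in the tie-breaking order})$, where $\pi_q=\infty$ if $q$ is not affordable. Keys never decrease, so the keys of the funded projects increase lexicographically during the run. Between two critical purchases, all regular purchases from one class have the same first component. They are therefore consecutive. So the run splits into a bounded number of *blocks*, each being either one critical purchase or a sequence of regular purchases from one class.

A *pattern* lists the blocks, with their classes and kinds, and the groups whose balances drop to zero in each block. The number of patterns is bounded. Given a pattern, the balances after every block are affine functions of $t$ and the block lengths. A project $q$ is affordable if and only if its supporters hold at least $\mathrm{cost}(q)$, and in that case
$$\pi_q=\max_R\frac{\mathrm{cost}(q)-\sum_{i\in A(q)\setminus R}b_i}{|R|},$$
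where $R$ ranges over the nonempty unions of groups in $A(q)$. So each of the following conditions is a formula in $x$, $t$, and the block lengths.

- Each block has positive length, critical blocks have length one, and the class of each block has enough projects left.
- At the start of each block, its class is affordable and has the smallest key among the classes with projects left.
- In a critical block, the groups that drop to zero are exactly the supporters with $0<b_i\le\pi_q$.
- After a regular block, all balances that were positive are still positive.
- After the last block, no remaining project is affordable.

These conditions hold for the true run, and they also characterize it. Indeed, the price of the class being bought stays constant during a regular block, while the other keys cannot decrease.

Feasibility and exhaustiveness are formulas in $x$ and the block lengths. The greedy phase treats each class consecutively. It is described by one count per class, with the conditions that these projects fit and that either the class is used up or one more project would not fit.

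Taking a disjunction over the patterns, we obtain a formula $\mathrm{Stop}(x,t,z)$. It states that $t\ge0$, that $z$ describes the runs for $t$ and $t+1$ and the greedy phase (if any), and that the stopping condition holds at $t$. Without Add1, the stopping condition is $t=0$. The entries of $z$ lie in $\{0,\dots,m\}$, and one of them records whether $p$ is funded. The formula can be built in FPT time. We must decide whether, for some reachable $x$, the *least* $t$ that satisfies $\mathrm{Stop}$ for some $z$ gives the desired outcome.

*Step 2: removing the large variable.* Only $t$ can be exponentially large. Fix $(x,z)$, and suppose that $t^*$ is the least integer with $\mathrm{Stop}(x,t^*,z)$. Some inequality of the formula changes its truth value between $t^*-1$ and $t^*$. Solving the corresponding equation for $t$ gives a rational affine function $\zeta(x,z)$ with $t^*-1\le\zeta(x,z)\le t^*$.

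Round all coefficients of $\zeta$ down, including the constant term, to obtain $\bar\zeta$. If $(x,z)$ has $a$ entries, then $0\le\zeta(x,z)-\bar\zeta(x,z)\le am+1$. Hence
$$t^*=\bar\zeta(x,z)+e\quad\text{for an integer } 0\le e\le am+2,$$
and $\bar\zeta$ belongs to a bounded list of integer affine functions.

It follows that control is possible if and only if, for some $\bar\zeta$ in the list, there are $x,z,e$ with the following two properties, where $t=\bar\zeta(x,z)+e$.

1. The vector $x$ is reachable, $\mathrm{Stop}(x,t,z)$ holds, and $z$ records the desired outcome.
2. For all $z',e'$ and all $\bar\zeta'$ in the list, if $t'=\bar\zeta'(x,z')+e'$ is smaller than $t$, then $\mathrm{Stop}(x,t',z')$ fails.

Property 2 excludes every earlier stop, because the least stopping value for any $(x,z')$ has the stated form.

*Step 3: deciding the sentence.* After adding unused variables, we have a bounded number of sentences
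$$\exists u\in\{0,\dots,N\}^{a'}\ \ \forall v\in\{0,\dots,N\}^{a'}\ \ \Psi(u,v),$$
where $\Psi$ is a formula, $a'$ is bounded, and $N=am+2$. Apply Proposition 1 to the coefficient vector of each inequality, including its constant term. This preserves the truth value of $\Psi$ on the whole box and shortens the sentence to $O(g_1(d)\log N)$ bits, for a computable $g_1$.

Write $\neg\Psi$ in disjunctive normal form. Within the box, it describes the integer points of a bounded number of polytopes. The sentence is true if and only if the union of their projections to $u$ has fewer than $(N+1)^{a'}$ points. By Proposition 2, we can decide this in time $(g_1(d)\log N)^{g_2(d)}$, for a computable $g_2$. Since $(\ln N)^j\le j!\,N$ for every $j$, this is FPT time. For fixed $d$, every step is polynomial in $\log m$ and the length of the remaining input. □

We always have $d\le m$. If identical projects are consecutive, then also $d\le2^nc$.

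**Corollary 1.** *For the rules of Theorem 4, all four control problems are in FPT for the parameter $m$. If the tie-breaking order lists identical projects consecutively, they are in FPT for $n+c$, and they are in P for fixed $n+c$ even with multiplicities in binary.*

The last statement fails for BOS unless $\mathsf P=\mathsf{NP}$, because BOS can multiply the numbers of added projects.

**Theorem 5.** *Under cost satisfaction and every tie-breaking, BOS-CCAC and BOS-DCAC are NP-hard for a fixed number of voters and two distinct costs, if the numbers of identical projects are given in binary.*

*Proof.* Given positive integers $\alpha,\beta,\gamma$ in binary, it is NP-complete to decide whether $\alpha x_1^2+\beta x_2=\gamma$ has a solution in nonnegative integers [14]. Let $X=\max(\alpha,\beta,\gamma)$. Every solution has $x_1,x_2\le X$.

Take a fixed layered circuit whose level $0$ holds the values $0,-1,-\alpha,-\beta,-\gamma,-x_1,-x_2$ and whose first level negates them. By Lemma 1, we can let its output be a positive multiple of $1-2(\alpha x_1^2+\beta x_2-\gamma)^2$. Let $D$ be its depth and $M=(4X)^{2^D}$.

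Use the construction of Theorem 1 with $k=0$ and without the inserted levels, and give all port voters on level $0$ the endowment $\nu$. Let $\varepsilon=1/(48FXM^{7D})$. For each of the six wires on level $0$ other than the constant $0$, create a set of identical *cheap projects* of cost $8F\varepsilon$. They are approved by the second voters of the ports of that wire and by common padding voters, so that their score is $8F$. The first four sets contain $1$, $\alpha$, $\beta$, and $\gamma$ projects. The last two contain $X$ spoilers each, and $r=2X$. When adding the fillers, count only the projects of cost $1$ in $m_0$.

By Observation 1(3), all cheap projects that are present are funded before any relay, and each takes $\varepsilon$ from every supporter. Their total cost is below $1$ and $B\ge m_0+2$, so the budget still lasts until the race is decided. If $x_1$ and $x_2$ spoilers are added from the two sets, then every wire on level $0$ carries exactly $\varepsilon$ times its value. By Claims 1–3, $p$ is funded if $(x_1,x_2)$ solves the equation, and $p'$ is funded instead if it does not.

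The number of voters does not depend on $\alpha,\beta,\gamma$. Multiplying the costs and the budget by $1/\varepsilon$ turns them into integers of polynomial length and does not change the outcome. □

## 5 Conclusions

Bounded overspending changes the arithmetic of Equal Shares. The original rule is piecewise linear, and integer programming methods for control extend to it even with Add1. BOS simulates arithmetic circuits, and its exact outcome is as hard to compute as PosSLP.

Several questions remain. First, is control under BOS in FPT for $n+c$ when all projects are listed explicitly and identical ones are consecutive? Theorem 5 rules out a polylogarithmic dependence on their multiplicities, unless $\mathsf P=\mathsf{NP}$, but not a polynomial one. Second, does Theorem 1 hold when every voter approves only a bounded number of projects? Finally, implementations of BOS that round the balances compute a slightly different rule, and it would be useful to know which guarantees of BOS survive a prescribed rounding.
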